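# Entropy Loses, but Barely: The Predictability of Influence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusive influence system, $n$ agents repeatedly average their positions over a directed network that depends on those positions. Chazelle showed that a random shift of the thresholds makes such a system asymptotically periodic, provided that a timeout deletes every edge that stays absent for too long. We determine how unpredictable the system can be when there is no timeout. We assume self-loops, rational weights fixed by the neighbor sets, and the agreement rule, which freezes the edges between nearly coincident agents. For every initial state and all shifts outside a set of Hausdorff dimension zero, the first $t$ networks are determined by $O(t/\log^{(n+1)}t)$ bits of the initial state, where $\log^{(k)}$ is the $k$-fold logarithm. Conversely, for every $L$, some system with $O(L)$ agents requires $t/\log^{(L)}t$ bits, for an open set of initial states and an entire interval of shifts. The upper bound also holds, with no perturbation, for almost every initial state of a heterogeneous Hegselmann–Krause system in any dimension.

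## 1 Introduction

This paper does two things: (i) it proves that chaos is exceptional in diffusive influence systems, without assuming anything about how the network evolves over time; and (ii) it shows that these systems can robustly come within an iterated logarithm of chaos. Following Chazelle [2], we call an orbit chaotic if predicting it for $t$ steps takes on the order of $t$ bits of the initial state. In the model below, the worst case under a typical perturbation turns out to be
$$t\big/\log^{(\Theta(n))}t\quad\text{bits}.$$

**Entropy and dissipation.** Averaging destroys information about the initial state, while switching from one network to another can magnify it. The central question of [2] is whether the first effect typically prevails. For directed networks, the answer given there relies on a *timeout*: an edge that has been absent for a fixed number of steps is banned forever. This forces dissipation to proceed at a uniform rate. It also changes the dynamics, and the Hegselmann–Krause (*HK*) systems [7] that motivated the theory have no such feature. Without it, agents may pause for arbitrarily long, and there is no uniform rate to exploit.

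**The model.** A state is a point $\mathbf x=(x_1,\dots,x_n)$ of $\Omega=K^n$, where $K\subset\mathbb R^d$ is a closed cube. We view it as an $n$-by-$d$ matrix. The system comes with real polynomials $h_1,\dots,h_m$ on $\Omega$, called *tests*. A *perturbation* $\delta$ is chosen once and for all in a compact interval $\mathbb I$ of positive length.

The signs of the numbers $h_k(\mathbf x)-\delta$, taken in $\{-,0,+\}$, determine a set $\Gamma_i\ni i$ of *neighbors* for each agent $i$. The state then moves to $P\mathbf x$, where $P$ is a stochastic matrix. Throughout the paper, an *influence system* satisfies two conditions.

* **Weights.** Row $i$ of $P$ is rational, has support $\Gamma_i$, and depends only on $i$ and $\Gamma_i$.
* **Agreement rule.** There are $\varepsilon_0>0$ and a digraph $G^0$ such that, for all $\delta\in\mathbb I$, whenever $\|x_i-x_j\|_2\le\varepsilon_0$, we have $j\in\Gamma_i$ if and only if $(i,j)$ is an edge of $G^0$.

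This is the model of [2] without the timeout. The agreement rule was introduced there to exclude a simple form of chaos that survives perturbation.

The *itinerary* of length $t$ is the sequence of sign vectors at times $0,\dots,t-1$. Let $N_t(\mathbf x)$ be the number of such itineraries obtained from $\mathbf x$ as $\delta$ ranges over $\mathbb I$. The *precision* $\beta_t(\mathbf x,\delta)$ is the least integer $b\ge0$ such that all states within $\ell_\infty$-distance $2^{-b}$ of $\mathbf x$ share its itinerary of length $t$ under $\delta$. It is infinite if there is no such $b$. Since stochastic matrices do not expand distances, the orbits of these states stay within $2^{-b}$ of the orbit of $\mathbf x$ up to time $t$. Logarithms are to the base 2.

**Earlier work and new results.** Generic periodicity is known for several classes of piecewise *contractions* [1, 5, 8, 12] and for irreducible Markov influence systems [3]. These results, like the theorem of [2] for directed networks, rest on uniform contraction. Even contractions can be chaotic at special parameter values [9].

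Heterogeneous *HK* systems were long conjectured to converge [10]. Etesami and Touri [4] and Hegarty, Ognissanti and Wedin [6] recently found periodic counterexamples, which raises the question of how complicated the orbits can be. We know of no earlier subexponential bound on the number of itineraries without a timeout, even for heterogeneous *HK* systems on the line.

**Theorem 1.1.** *Consider an $n$-agent influence system in any dimension, with weights as above and the agreement rule. Put $g(t)=t/\log^{(n+1)}t$. As $t\to\infty$:*

1. *$\log N_t(\mathbf x)=O(g(t))$, uniformly in $\mathbf x\in\Omega$.*
2. *For every $\mathbf x$, we have $\beta_t(\mathbf x,\delta)=O(g(t))$ for all $\delta$ outside a set of Hausdorff dimension zero. The set depends on $\mathbf x$, and the constant on $\mathbf x$ and $\delta$.*
3. *If $\mathbf x$ has an arbitrary distribution and $\delta$ is uniform and independent of $\mathbf x$, then the itinerary of length $t$ has Shannon entropy $O(g(t))$.*

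The tower of logarithms is unavoidable, and its height is right up to a constant factor.

**Theorem 1.2.** *For every $L\ge1$, there are an influence system on the line, with $O(L)$ agents, affine tests and $\mathbb I=[-1,1]$, and a nonempty open set $U$ of states with the following property. For all $\mathbf x\in U$ and all $\delta\in\mathbb I$, both $\log N_t(\mathbf x)$ and $\beta_t(\mathbf x,\delta)$ exceed $t/\log^{(L)}t$ for all large $t$.*

For each $\mathbf x\in U$ and all but countably many $\delta$, the orbit in this construction is not attracted to a limit cycle. So the periodicity conclusion of [2] does not survive the removal of the timeout, whereas the absence of chaos does. For *HK* systems we can dispense with the perturbation as well.

**Corollary 1.3.** *Fix any radii $r_{ij}>0$, and let each agent $i$ in $\mathbb R^d$ move to the mean of the agents $j$ with $\|x_i-x_j\|_2\le r_{ij}$. For Lebesgue-almost every initial state, the first $t$ communication graphs are determined by $O(t/\log^{(n+1)}t)$ bits of that state.*

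This covers both the bounded-confidence and the bounded-influence models. None of our results concerns the topological entropy of a system with $\delta$ fixed, which takes exceptional initial states into account.

We borrow several ideas. The coding tree, the elimination of decaying variables, and the use of negated clones come from [2]. Lemma 4.2 adapts the elimination argument of [3]. The variance estimate in Lemma 4.1 is a martingale form of the quadratic Lyapunov function of Touri and Nedić [14]. The passage from itinerary counts to typical parameters is in the spirit of [5, 12]. Our stacks combine the encoding of [13] with the projective rescaling of [2, 9], and lengthening pauses appear in Moreau's counterexample to consensus [11]. What is new is the counting argument, which needs no uniform contraction, and the accumulator that shows it to be nearly tight.

## 2 The Edge of Chaos

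We prove Theorem 1.2 by making a system print the binary digits of an unknown number almost in real time. Binary search would do this if we could add small amounts to a stored number and leave it otherwise intact. Under the agreement rule, however, an agent that acquires a new neighbor leaks some of what it stores. We make the leak small and keep exact account of it.

**Damped machines.** A *damped machine* has a finite control, finitely many real registers, and an unknown real *target* $\theta$. At each step, the control state specifies a rational linear form $\varphi$ in the registers, and the machine learns whether $\theta\ge\varphi$. The state and the answer determine the next state and a set of simultaneous instructions on distinct registers.

A rational form $\psi=\sum_v c_v v$ is *damped* if $\sum_v|c_v|\le3/4$. There are two kinds of instructions.

* *Assignment:* $u\leftarrow\psi$, with $\psi$ damped.
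* *Relay:* $\texttt{open}(u,\psi)$, with $\psi$ damped, followed $s\ge1$ steps later by $\texttt{close}(u)$. Closing sets $u\leftarrow(1-2^{-s})u+2^{-s}\psi$, where $\psi$ is evaluated at the opening. Until then, $u$ keeps its value, may be read, and is the object of no other instruction.

**Lemma 2.1.** *Take a damped machine with $R$ registers, $2^{O(R)}$ control states, and target $\alpha\delta+\alpha'$, where $\alpha>0$ and $\alpha'$ are rational and $\delta\in[-1,1]$. Some influence system on the line, with $O(R)$ agents and affine tests, runs the machine step for step from every state of an open cube. The initial value of each register is a linear function mapping this cube onto $(-1,1)$. The position of one agent displays the control state.*

*Proof.* At any time, each agent is assigned a *site*, which is a multiple of 10. Our matrices will map the vector of current sites exactly to the vector of next sites. If all agents start at distance less than 1 from their sites, this therefore remains true forever. These starting states form the cube.

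Motionless *anchors* occupy two remote sites $\pm\Lambda$. For $\Lambda$ large, an agent that gives a total weight of at least $1/8$ to the anchors can be sent to any of the other sites by dividing that weight suitably between the two sides.

For each register $u$ and each sign, create three agents $u_i^\pm$, $i\in\mathbb Z/3\mathbb Z$. Each has its own parking site, and the three share one further site, their *stage*. Each such agent $a$ also has a *shadow*, which occupies the same site and uses the same row, except that register agents are replaced by their shadows.

Let $\langle a\rangle$ be the position of $a$ minus that of its shadow. Anchors contribute nothing to these differences. The *value* of the pair $u_i^\pm$ is $(\langle u_i^+\rangle-\langle u_i^-\rangle)/4$. One pair, the *holder*, is on stage and carries the value of $u$. The other two are normally parked. Agents with nothing to do have no neighbors but themselves.

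To *load* the pair $u_i^\pm$ with a damped form $\sum c_v v$, let $u_i^\pm$ distribute its weight as follows:

* $|c_v|$ goes to the member of the holder of $v$ with sign $\pm\operatorname{sgn}c_v$;
* an additional $1/16$ goes to each of $u_i^+$ and $u_i^-$;
* the rest, which is at least $1/8$, goes to the anchors.

The second item cancels in the value of the pair, which becomes exactly $\sum c_vv$. The third lets us choose the pair's next sites.

An assignment loads the holder and keeps it on stage. To open a relay when pair $i$ is the holder, load pair $i+1$ with $\psi$ and bring it on stage. At each later step, up to and including the closing step, $u_{i+1}^\pm$ moves to the midpoint of itself and $u_i^\pm$. At the closing step, pair $i$ is loaded with 0 and parked, and pair $i+1$ becomes the holder. This implements the relay.

Enlarge the control so that it remembers the holders and the open relays. It still has $2^{O(R)}$ states. Give each state a new site, and let a *control agent* move among these sites by means of the anchors. Tests placed halfway between sites reveal the state for every $\delta\in[-1,1]$. The comparison $\theta\ge\varphi$ is the affine test $(\varphi-\alpha')/\alpha\le\delta$.

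It remains to enforce the two conditions of the model. Let $G^0$ consist of the loops, the edges $(u_{i+1}^\pm,u_i^\pm)$, and their shadows. Use the tests $x_a-x_b-4$ to make the edge $(a,b)$ follow $G^0$ whenever $|x_a-x_b|\le4+\delta$. The agreement rule then holds everywhere with $\varepsilon_0=3$. Our orbits are unaffected, because agents at different sites are more than 8 apart, while agents at the same site already follow $G^0$.

Finally, each agent has $2^{O(R)}$ rows that involve anchors. Place one anchor at $-\Lambda$ and $O(R)$ anchors at $\Lambda$, and let each of these rows spread its weight on $\Lambda$ evenly over its own nonempty subset of them. The neighbor set then determines the row. Unused neighbor sets get uniform weights. $\square$

The lemma already shows that the exceptional set in Theorem 1.1 can be nonempty. Let $\theta=\delta=0$, and repeat $u\leftarrow u/2\mp e/4$ and $e\leftarrow e/4$, taking the minus sign when $u>\theta$. For $e>0$, the ratio $u/e$ follows the chaotic map $z\mapsto2z\mp1$.

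From now on the target is $2^{-k_0-3}(\delta+2)$, for a large constant $k_0$. One register, the *unit*, is never modified. Let $U$ be the part of the cube where its value $\kappa(\mathbf x)$ exceeds $1/2$. The first step initializes all the other registers from the unit. After dividing everything by $\kappa$, we may assume that the unit is 1 and that the target is
$$\theta=2^{-k_0-3}\,\frac{\delta+2}{\kappa(\mathbf x)}\in(0,2^{-k_0}).\tag{1}$$
Write $\theta_k=2^{-k}\lfloor2^k\theta\rfloor$.

**Digital computation.** Once $k\ge k_0$ digits of $\theta$ are known, a fixed linear form $\mu$ will satisfy
$$0\le\theta-\mu<2^{1-k}.\tag{2}$$
If the value of a form $\varphi$ is an integer multiple of $2^{1-k}$, then $\theta\ge\mu+\varphi$ holds exactly when $\varphi\le0$. The machine can thus find the sign of any such form. This gives us three tools.

*Counters.* Store the integer $i$ as $2^{-i-1}$. A counter can be reset, or incremented and compared with another, in a single step. In particular, a relay can be kept open for exactly $s$ steps if a counter holds $s$.

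*Stacks.* Store the binary word $a_1\cdots a_b$, with $a_1$ on top, as $w=\sum_i(a_i+1)4^{-i}$. To push $a$, set $w\leftarrow w/4+(a+1)/4$. To read out the whole stack, first set $w\leftarrow w/2$ and $f\leftarrow1/2$. While $w>0$, the top digit $a$ is 1 if and only if $w\ge f/2$, and it is removed by
$$w\leftarrow w/2-(a+1)f/8,\qquad f\leftarrow f/8.$$
The readout takes $O(b)$ steps and tests only multiples of $2^{-O(b)}$. To pop a single digit, pour the stack into another and back. Hence the machine can run a Turing machine with polynomial slowdown, as long as the space used is a small enough fraction of $k$.

*Products.* Start from $z=0$ and apply $z\leftarrow z/2+a_iu/4$ for $i=b,\dots,1$. This is Horner's rule, and it yields $z=(0.a_1\cdots a_b)_2\cdot u/2$. So if $c_1,c_2,c_3\in(-1/8,1/8)$ are dyadic numbers computed by the Turing machine, then $c_1u_1+c_2u_2+c_3u_3$ can be made available as a damped form $(\pm z_1\pm z_2\pm z_3)/4$.

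**An exact accumulator.** Put
$$s_j=\lceil2\log(j+256)\rceil,\qquad \zeta_j=\sum_{0\le i<j}2^{-s_i}<\frac1{128}.$$
Note that $s_0=16$ and $s_{j+1}-s_j\in\{0,1\}$. After $j$ deposits, an *accumulator* with content $y$ consists of two registers,
$$r=(1-\zeta_j)\,y,\qquad v=16\,\zeta_j\,y,$$
and a stack holding $j$ and $\zeta_j$ in binary. The content is the fixed form $r+v/16$. The register $r$ leaks, while $v$ records the total leak, which is small enough to be recomputed by a damped assignment.

**Lemma 2.2.** *Let $s=s_j$. Given a register $z=2^{s+4}\xi$, the content can be changed from $y$ to exactly $y+\xi$ in $O(s^C)$ steps, where $C$ is an absolute integer constant. The registers $r$ and $v$ change only once, at the same step.*

*Proof.* Write $\zeta=\zeta_j$ and $\zeta'=\zeta+2^{-s}$. Prepare the forms
$$\psi=-\frac v{16}+\frac{1-\zeta'}{16}\,z,\qquad \psi'=16\zeta' r+\zeta' v+2^{-s}\zeta' z.$$
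Their coefficients are dyadic numbers in $(-1/8,1/8)$ with $O(s)$ digits. Run $\texttt{open}(r,\psi)$, close the relay $s$ steps later, and assign $v\leftarrow\psi'$ at the closing step. The new value of $v$ is $16\zeta'(y+\xi)$. The new value of $r$ is
$$(1-2^{-s})(1-\zeta)y-2^{-s}\zeta y+(1-\zeta')\xi=(1-\zeta')(y+\xi).$$
The digital work, including the updates of $j$, $s_j$ and $\zeta_j$, is polynomial in $s$. $\square$

**The hierarchy.** A single accumulator finds the $k$-th digit in time $(\log k)^{O(1)}$. To do better, we collect digits in a cheap, recently reset accumulator and deposit them in batches into an older one.

We use levels $\ell=0,\dots,L$. Level $\ell$ has an accumulator with content $y_\ell$, which has received $j_\ell$ deposits since its last reset. Put $\sigma_\ell=s_{j_\ell}$. The batch size is $b_0=1$ at level 0 and $b_\ell=\sigma_\ell^C$ above it.

Let $k_\ell$ be the value of $k$ at the last deposit or reset of level $\ell$. A stack, the *buffer* of the level, holds digits $k_\ell+1,\dots,k$ of $\theta$, with the last one on top. Counters hold its length and $b_\ell$. We set $\mu=y_0+\dots+y_L$. Between rounds, $k_0'=k$, where $k_0'$ denotes $k_\ell$ for $\ell=0$, and we maintain
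$$y_\ell+\dots+y_L=\theta_{k_\ell},\qquad e_\ell=2^{\sigma_\ell+5-k_\ell},\qquad e=2^{22-k},\tag{3}$$
where $e_\ell$ and $e$ are registers. Initially $k$ is the constant $k_0$ of (1), every $k_\ell$ equals $k$, and all contents are zero. A round has four parts.

1. Compare $\theta$ with $\mu+2^{-23}e=\theta_k+2^{-k-1}$ to obtain the next digit, and record it in the control state. Halve $e$, which increments $k$. Push the digit onto every buffer.
2. Let $\ell$ be the highest level whose buffer holds $b_\ell$ digits; level 0 always qualifies. Read out this buffer and apply Horner's rule to $e_\ell$. This gives $z=2^{\sigma_\ell+4}(\theta_k-\theta_{k_\ell})$.
3. Deposit $\theta_k-\theta_{k_\ell}$ at level $\ell$. At the closing step, set the registers $r,v$ of all lower levels to zero.
4. Halve $e_\ell$ once for each digit just deposited, omitting one halving if $\sigma_\ell$ has increased. Compute the new $b_\ell$ with $C$ nested loops. Reset each lower level $\ell'$ by emptying its buffer, setting $j_{\ell'}=0$, and assigning $e_{\ell'}\leftarrow e/2$.

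The round restores (3). At every step $\mu$ equals $\theta_k$ or $\theta_{k-1}$, so (2) holds. Since $j_\ell\le k$, all stacks and counters have length $(\log k)^{O(1)}$, so every sign test is correct if the initial value of $k$ is large enough. The program has $O(L)$ registers and control states.

A round that selects a level $\ell\ge1$ takes $O(b_\ell)$ steps and consumes $b_\ell$ digits from its buffer. Up to digit $k$, these rounds cost $O(k)$ in total, where constants may now depend on $L$.

A round that selects level 0 takes $O(\sigma_0^C)$ steps. Level $\ell$ is reset whenever buffer $\ell+1$ is emptied, so $j_\ell\le b_{\ell+1}$ and $\sigma_\ell=O(\log\sigma_{\ell+1})$. From $\sigma_L=O(\log k)$ we obtain $\sigma_0=O(\log^{(L+1)}k)$. The first $k$ digits therefore appear within
$$O\big(k(\log^{(L+1)}k)^C\big)=o\big(k\log^{(L)}k\big)$$
steps.

It follows that the itinerary of length $t$ determines $\theta$ to within $2^{-k(t)}$, where $k(t)\log^{(L)}t/t\to\infty$. Varying $\delta$ in (1) gives $\log N_t(\mathbf x)\ge k(t)-O(1)$. Varying $\mathbf x$, and hence $\kappa$, gives $\beta_t(\mathbf x,\delta)\ge k(t)-O(1)$ for large $t$. This proves Theorem 1.2. When $\theta$ is irrational, the sites of the control agent are not eventually periodic, so the orbit is not attracted to a limit cycle. $\square$

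## 3 An Overview of the Upper Bound

Fix the initial state. The perturbation affects the orbit only through comparisons, so the system acts as a search algorithm for $\delta$. We must show that its decision tree has few leaves.

**Recruiting is dissipative.** When an agent gains a neighbor, the agreement rule says that the two were far apart at that step or the one before. A random walk run backward in time turns positions into a bounded martingale, and such a martingale can afford only a few large jumps. The walk must therefore soon leave the agents that keep recruiting. As a result, the state splits into a conserved part and a decaying part.

**Dense branching is resonant.** Suppose that the tree branches often along a segment of a path. Then many test values lie in the current interval of uncertainty for $\delta$. An affine combination of them eliminates the decaying part and places the interval near one of a short list of numbers. Few nodes have this property. Naming the last such node is thus a cheap way to describe the whole path leading to it, however much branching occurred on the way.

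**Every moment has its own time scale.** No single scale separates the agents that recruit often from those that do not. But the set of agents that never recruit can only shrink as we look at longer intervals. Among $n+2$ nested intervals, two consecutive ones must give the same set. The elimination argument needs each scale to be exponential in the previous one, and this produces the iterated logarithm.

## 4 Counting Itineraries

In §§4.1–4.4, all constants depend only on the system.

### 4.1 The coding tree

Fix $\mathbf x$. The nodes of depth $t$ of the *coding tree* are the itineraries of length $t$ that arise for some $\delta\in\mathbb I$. A node $v$ has a depth $t_v$, a current state $\mathbf x_v$, and a set $\Delta_v$ of perturbations leading to it.

The sets of the children of $v$ are obtained by cutting $\Delta_v$ at the numbers $h_k(\mathbf x_v)$. So $\Delta_v$ is an interval, possibly a point, and $v$ has between 1 and $2m+1$ children. We say that $v$ *branches* if it has more than one. In that case $\Delta_v$ has positive length and contains some $h_k(\mathbf x_v)$.

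Along a given path, we write $\mathbf x(t)$, $\Gamma_i(t)$ and $P_t$ for the state, the neighbor sets and the matrix at time $t$. We put $P_{a,b}=P_{b-1}\cdots P_a$, and we call $t$ a *branching time* if the node of depth $t$ branches.

A rational vector has *size at most $b$* if its entries can be written over a common denominator using only integers of absolute value at most $2^b$. A product of $t$ transition matrices has size $O(t)$. For a bounded number of vectors of size $b\ge1$ in a fixed dimension, Cramer's rule gives three facts.

* **(F1)** If the vectors are linearly dependent, they satisfy a nontrivial integer relation with coefficients of magnitude $2^{O(b)}$.
* **(F2)** If their affine hull contains the origin, then the origin is an affine combination of them whose coefficient vector has size $O(b)$.
* **(F3)** Otherwise, the affine hull is at distance at least $2^{-O(b)}$ from the origin.

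The tests may have irrational coefficients, so we treat these as variables. Let $\gamma$ list the coefficients of all the tests, and regard each $h_k$ as an integer polynomial in $\gamma$ and the state. Let $\mathcal P$ be the space of real polynomials in $\gamma$ and two states $Y,Y'$, of degree at most the largest degree of these integer polynomials. Put $M=\dim\mathcal P$. For a node $u$, define
$$Z_b(u)=\{\,p(\gamma,\mathbf x_u):\ p\in\mathcal P\text{ has size at most }b\text{ and does not involve }Y'\,\}.$$
This is a set of $2^{O(b)}$ real numbers.

### 4.2 Thinning

Agent $i$ *recruits* at time $t\ge1$ if $\Gamma_i(t)\not\subseteq\Gamma_i(t-1)$. A *stretch* of a path is a time interval $J$ together with a set $Q$ of agents whose rows are constant on $J$. A subinterval of $J$ is *active* if every agent outside $Q$ recruits in it at least once.

**Lemma 4.1.** *There are an integer constant $c$ and a finite set of rational matrices with the following property. For every stretch $(J,Q)$, the set contains a matrix $E=E^2$ such that $EP_t=E$ for all $t\in J$ and*
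$$\|P_{a,b}(\mathrm{Id}-E)\|_\infty=O\big(2^{-k/2^{cs}}\big)$$
*whenever $[a,b)\subseteq J$ contains $k$ disjoint active intervals of length $s$.*

*Proof.* Let $B$ be the set of agents of $Q$ from which no directed path leads out of $Q$. This depends only on the constant rows of $Q$. All neighbors of agents in $B$ lie in $B$, so $P_t$ restricts to a fixed stochastic matrix $R$ on $B$.

Since $R$ has a positive diagonal, its powers converge to the projection $\Pi$ onto $\ker(\mathrm{Id}-R)$ along the image of $\mathrm{Id}-R$. This projection is rational. Let $E$ be $\Pi$ padded with zeros, with $E=0$ if $B$ is empty. Then $EP_t=E=E^2$, and $\ker E$ is invariant under $P_t$.

Stochastic matrices do not increase the $\ell_\infty$-norm. It thus suffices to show that $P_{a,b}$ halves the norm on $\ker E$ when $k\ge2^{cs}$; the general case follows by cutting $[a,b)$ into pieces.

Choose a constant $c_1$ with $\|R^{c_1}-\Pi\|_\infty\le1/4$, and put $a'=a+c_1$. Start a random walk at any agent $w_b$ and run it backward in time down to $a'$, with
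$$\Pr[\,w_t=j\mid w_{t+1}=i\,]=(P_t)_{ij}.$$
The set $B$ is absorbing. Let $\pi=\Pr[w_{a'}\notin B]$. Because $\mathbf x(t+1)=P_t\mathbf x(t)$, the positions $X_t=x_{w_t}(t)$ form a martingale in $K$ as $t$ decreases.

Pad each active interval $[e,e+s)$ to $[e^-,e^+]=[e-1,e+s+n]$. We can select $k/(n+2)-O(1)$ padded intervals that lie in $[a',b]$ and have disjoint interiors. Fix one of them, and condition on $w_{e^+}=l$ for some $l\notin B$.

By following the constant rows of $Q$, the walk can reach an agent $i\notin Q$ in fewer than $n$ steps. This agent recruits some $j$ at a time $\tau\in[e,e+s)$. By the agreement rule,
$$\|x_i(\tau')-x_j(\tau')\|_2>\varepsilon_0\quad\text{for some }\tau'\in\{\tau-1,\tau\}.$$
The walk can wait at $i$ until time $\tau+1$, step to either $i$ or $j$, and wait there until time $\tau'$. If $\rho$ is the least positive weight of the system, each of these two outcomes has probability at least $\rho^{s+n+1}$. One of them puts $X_{\tau'}$ farther than $\varepsilon_0/2$ from $X_{e^+}$.

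Martingale increments are orthogonal, and $\Pr[w_{e^+}\notin B]\ge\pi$. Therefore
$$\mathbb E\,\|X_{e^-}-X_{e^+}\|_2^2\ \ge\ \pi\rho^{s+n+1}\varepsilon_0^2/4.$$
By orthogonality again, the left sides sum to at most $(\operatorname{diam}K)^2$ over the selected intervals. So $\pi\le1/4$ if $k\ge2^{cs}$ and $c$ is large enough.

Now take $z\in\ker E$ with $\|z\|_\infty\le1$, and let $z'=P_{a,a'}z$. The entries of $z'$ have magnitude at most $1/4$ on $B$ and at most 1 elsewhere. The entry of $P_{a,b}z$ indexed by $w_b$ equals $\mathbb E\,z'_{w_{a'}}$, so its magnitude is at most $1/4+\pi\le1/2$. $\square$

### 4.3 Resonance

Given integers $s\ge1$ and $q\ge2$, put
$$D=s\,(q2^s)^{c_2},\tag{4}$$
where $c_2$ is a large integer constant. A *window* is an interval of $D$ consecutive times, cut into blocks of length $s$. A window inside a stretch is *crowded* if its active blocks contain at least $D/q$ branching times.

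For another large constant $c_3$, we say that a descendant $v$ of a node $u$, possibly $u$ itself, is *$D$-resonant with $u$* if
$$|\Delta_v|>0\quad\text{and}\quad\operatorname{dist}\big(\Delta_v,\,Z_{c_3D}(u)\big)\le2^{c_3D}\,|\Delta_v|.$$

**Lemma 4.2.** *The node $v$ at the start of a crowded window is $D$-resonant with the node $u$ at the start of its stretch.*

*Proof.* Let the window be $[a,a+D)$, and let $H$ be the set of branching times in its active blocks. Choose an integer $t_*\in[a,a+D]$ minimizing
$$|H\cap[a,t)|-\frac{t-a}{2q}.$$
This function is 0 at $a$ and at least $D/2q$ at $a+D$. Hence at least $D/2q$ elements of $H$ are no smaller than $t_*$. Moreover,
$$|H\cap[t_*,t)|\ge\frac{t-t_*}{2q}\qquad\text{for }t_*\le t\le a+D.$$

Put $A=c'qs2^{cs}$, where $c'$ is a large integer constant. If $c_2$ is large compared with $c'$, then $A^M\le D/2q$. For $i=0,\dots,M$, let $t_i$ be the $A^i$-th element of $H$ counted from $t_*$. Then $t_i-t_*\le2qA^i$. Also, $[t_*,t_i)$ contains at least $(A^i-1)/s-2$ active blocks. With $E$ as in Lemma 4.1, we get
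$$\|P_{t_*,t_i}(\mathrm{Id}-E)\|_\infty=O\big(2^{-c'qA^{i-1}}\big)\qquad(1\le i\le M).\tag{5}$$

Since $t_i$ is a branching time, some test $h$, depending on $i$, has a value $\eta_i=h(\mathbf x(t_i))$ in $\Delta_v$. Also $|\Delta_v|>0$. Define two polynomials in $\mathcal P$:
$$p_i=h\big(P_{t_*,t_i}EY\big),\qquad r_i=h\big(P_{t_*,t_i}EY+P_{t_*,t_i}(\mathrm{Id}-E)Y'\big)-p_i.$$
Both have size $O(qA^i)$. Because $E\mathbf x(t_*)=E\mathbf x_u$, we have
$$\eta_i=p_i(\gamma,\mathbf x_u)+r_i\big(\gamma,\mathbf x_u,\mathbf x(t_*)\big).\tag{6}$$
Every term in the expansion of $r_i$ has an entry of $P_{t_*,t_i}(\mathrm{Id}-E)$ as a factor. By (5), the coefficients of $r_i$ are $O(2^{-c'qA^{i-1}})$ for $i\ge1$. None of these implied constants depends on $c'$.

We claim that the affine hull of $r_0,\dots,r_M$ contains the zero polynomial. Suppose that it does not. By (F3), the hull of $r_0,\dots,r_{i-1}$ is then at distance at least $2^{-O(qA^{i-1})}$ from zero. For $c'$ large enough, $r_i$ is too small to lie in it. The dimension of the hull therefore rises at each $i=1,\dots,M$. So the final hull is all of $\mathcal P$, a contradiction.

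By (F2), there is a vector $\lambda$ of size $O(qA^M)=O(D)$ with $\sum\lambda_i=1$ and $\sum\lambda_ir_i=0$. By (6),
$$z:=\sum_i\lambda_i\eta_i=\sum_i\lambda_i\,p_i(\gamma,\mathbf x_u)\in Z_{O(D)}(u).$$
All the $\eta_i$ lie in $\Delta_v$, so
$$|z-\eta_0|\le\sum_i|\lambda_i|\,|\eta_i-\eta_0|\le2^{O(D)}|\Delta_v|.$$
This is the required resonance. $\square$

For fixed $D$, the number of resonant nodes grows only polynomially with the depth.

**Lemma 4.3.** *For $S\ge D$, at most $2^{O(D)}S^2$ nodes within $S$ levels below $u$ are $D$-resonant with $u$.*

*Proof.* We first show that the positive elements of $Z_b(u)$ meet only $O(b)$ of the ranges $[2^e,2^{e+1})$, $e\in\mathbb Z$. Any $M+1$ polynomials of $\mathcal P$ are linearly dependent. By (F1), any $M+1$ positive elements of $Z_b(u)$ thus satisfy a nontrivial integer relation with coefficients of magnitude $2^{O(b)}$. The largest element with a nonzero coefficient must be within a factor $2^{O(b)}$ of another one. So we cannot find $M+1$ elements that are pairwise separated by a larger factor, and the claim follows.

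Now fix a depth and a point $z\in Z_{c_3D}(u)$. There are $2^{O(D)}S$ such choices. Consider the nodes $v$ below $u$ at this depth with $|\Delta_v|>0$ and $\operatorname{dist}(z,\Delta_v)\le2^{c_3D}|\Delta_v|$. Their intervals are disjoint. At most two are at distance zero from $z$, and at most two share an endpoint with $\Delta_u$. Set these aside.

The endpoints of the remaining intervals have the form $h_k(P\mathbf x_u)$, where $P$ is a product of at most $S$ transition matrices. Their distances to $z$ are therefore positive elements of $Z_{O(S)}(u)$, and they fall in $O(S)$ dyadic ranges.

An interval whose distance to $z$ lies in $[2^e,2^{e+1})$ has length at least $2^{e-c_3D}$. By disjointness, there are at most $2^{c_3D}+1$ such intervals on each side of $z$. Multiplying the counts proves the lemma. $\square$

### 4.4 Renormalization

We now prove part 1 of Theorem 1.1. Fix an integer $q\ge2$. Put $s_0=1$ and, for $j=0,\dots,n$,
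$$D_j=s_j(q2^{s_j})^{c_2},\qquad s_{j+1}=qD_j.$$
Let $T$ be a multiple of $s_{n+1}$. We show that any path of length $T$ from the root can be specified by $O(T/q)$ bits to a decoder who knows the tree.

**Stable blocks.** For $j=0,\dots,n+1$, cut $[0,T)$ into *$j$-blocks* of length $s_j$. For a block $I$, let $Q(I)$ be the set of agents that never recruit in $I$. Call a $j$-block with $j\le n$ *stable* if it has the same set $Q$ as the $(j+1)$-block containing it. The $n+2$ blocks containing a given time yield a decreasing chain of subsets of $\{1,\dots,n\}$. Hence every time lies in a stable block.

**Shortcuts.** Fix $j\le n$ and a $(j+1)$-block $I$. The neighbor sets of the agents in $Q(I)$ can only shrink during $I$, so their rows change at most $n(n-1)$ times in all. These changes cut $I$ into at most $n^2$ stretches, each with the agent set $Q(I)$. A stable $j$-block inside one of these stretches is active.

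Cut $I$ also into $q$ windows of length $D_j$. For each stretch that contains a crowded window, let $u$ be the node at the start of the stretch, and let $v$ be the node at the start of its *last* crowded window. We call $(u,v)$ a *shortcut* and say that it *covers* the times in $[t_u,t_v)$.

By Lemma 4.2, $v$ is $D_j$-resonant with $u$. We record the position of $t_u$ in $I$ and the rank of $v$ among the nodes within $s_{j+1}$ levels below $u$ that are $D_j$-resonant with $u$. By Lemma 4.3, the shortcuts of $I$ fit in a field of $O(D_j+\log s_{j+1})=O(D_j)$ bits. We do this for every $j$ and every $I$.

**Advice.** For each branching time that no shortcut covers, in chronological order, we record which child the path takes. This costs $O(1)$ bits per time.

Such a time lies in a stable $j$-block for some $j$. Let $I$ be the enclosing $(j+1)$-block, and consider the window of $I$ that contains the time. There are three possibilities.

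* The window does not lie in a single stretch. There are at most $n^2$ such windows in $I$.
* It is the last crowded window of its stretch. There are at most $n^2$ of these. Earlier crowded windows are entirely covered.
* It lies in a stretch and is not crowded. Its stable blocks then contain fewer than $D_j/q$ branching times.

So the block $I$ accounts for at most $2n^2D_j+q\cdot D_j/q=O(D_j)$ items of advice.

**Decoding.** Suppose that the decoder has rebuilt the path down to depth $t$. It can then identify every shortcut $(u,v)$ with $t_u\le t$. If one of them covers $t$, it extends the path to $v$. Otherwise it descends one level, reading an item of advice if the current node branches. The record thus determines the path, and
$$\log N_T(\mathbf x)\le\sum_{j=0}^n\frac T{s_{j+1}}\cdot O(D_j)=O(T/q).\tag{7}$$

It remains to choose $q$. We have $s_1=q^{O(1)}$ and $s_{j+1}=2^{O(s_j)}$ for $j\ge1$, so $\log^{(n)}s_{n+1}\le q^{O(1)}$. Given a large $t$, take $q=\lceil\log^{(n+1)}t\rceil$. Then $s_{n+1}\le t$. Round $t$ up to a multiple $T\le2t$ of $s_{n+1}$. Since $N_t\le N_T$, the bound (7) proves part 1. $\square$

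### 4.5 From counting to prediction

Let $V_t(\mathbf x)$ be the set of all test values $h_k(\mathbf x_v)$ at nodes of depth less than $t$. By part 1, there is a constant $c_4$ such that, for all large $t$ and all $\mathbf x$,
$$|V_t(\mathbf x)|\le mt\,N_t(\mathbf x)\le2^{c_4g(t)}.$$

Let $c_5-1$ be a Lipschitz constant for the tests on $\Omega$ in the $\ell_\infty$-norm. Suppose that
$$\operatorname{dist}\big(\delta,V_t(\mathbf x)\big)>c_5\,\varepsilon.\tag{8}$$
Then every pair $(\mathbf x',\delta')\in\Omega\times\mathbb I$ within $\varepsilon$ of $(\mathbf x,\delta)$ has the same itinerary of length $t$. Indeed, as long as the two orbits use the same matrices, they stay within $\varepsilon$ of each other, and (8) forces their next sign vectors to agree.

*Proof of part 2.* For an integer $A\ge1$, let $F_A$ be the set of $\delta$ that lie within $2^{-Ag(t)}$ of $V_t(\mathbf x)$ for infinitely many $t$. For $\sigma>c_4/A$, the series $\sum_t2^{(c_4-\sigma A)g(t)}$ converges. So $F_A$ has Hausdorff dimension at most $c_4/A$, and $\bigcap_AF_A$ has dimension zero. Any other $\delta$ avoids some $F_A$. By (8), it satisfies $\beta_t(\mathbf x,\delta)\le Ag(t)+O(1)$ for all large $t$. $\square$

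*Proof of part 3.* Take $\varepsilon=2^{-(c_4+1)g(t)}$. For large $t$ and every $\mathbf x$, condition (8) fails with probability at most $1/t$. When it holds, the itinerary is determined by the cell containing $(\mathbf x,\delta)$ in a grid of side $\varepsilon$, and naming that cell takes $O(g(t))$ bits. When it fails, we write out the itinerary in $O(t)$ bits. The expected length of this description, which bounds the entropy, is $O(g(t))$. $\square$

*Proof of Corollary 1.3.* Use the tests $\|x_i-x_j\|_2^2/r_{ij}^2-1$ with $\mathbb I=[-1/2,1/2]$. The weights are rational and depend only on the neighbor sets. The agreement rule holds with $G^0$ complete and $\varepsilon_0=\min r_{ij}/2$.

The itinerary of $\mathbf x$ under $\delta$ is the unperturbed itinerary of $\mathbf x/\sqrt{1+\delta}$. Apply part 2 with a cube $K$ large enough that $\mathbf x$ is interior to $\Omega$. It shows that the states violating the corollary meet each ray from the origin in a null set. These states form a Borel set, because each condition $\beta_t\le b$ is semialgebraic. Integration in polar coordinates shows that this set has Lebesgue measure zero. $\square$

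## References

[1] H. Bruin and J. H. B. Deane, Piecewise contractions are asymptotically periodic, *Proc. Amer. Math. Soc.* 137 (2009).

[2] B. Chazelle, The dynamics of influence systems, arXiv:1204.3946; *Proc. 53rd FOCS*, 2012. See also: Diffusive influence systems, *SIAM J. Comput.* 44 (2015), 1403–1442.

[3] B. Chazelle, Toward a theory of Markov influence systems and their renormalization, arXiv:1802.01208; *Proc. 9th ITCS*, 2018.

[4] S. R. Etesami and B. Touri, Heterogeneous Hegselmann–Krause dynamics need not converge, arXiv:2610.20783, 2026.

[5] J. P. Gaivão and B. Pires, Multi-dimensional piecewise contractions are asymptotically periodic, arXiv:2405.08444, 2024.

[6] P. Hegarty, D. Ognissanti and E. Wedin, Non-convergence in heterogeneous Hegselmann–Krause dynamics: the bounded influence model, arXiv:2610.37246, 2026.

[7] R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, *J. Artificial Societies and Social Simulation* 5 (2002).

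[8] S. Jain and C. Liverani, Piecewise contractions, arXiv:2404.02371, 2024.

[9] B. Kruglikov and M. Rypdal, A piece-wise affine contracting map with positive entropy, arXiv:math/0504187, 2005.

[10] A. Mirtabatabaei and F. Bullo, Opinion dynamics in heterogeneous networks: convergence conjectures and theorems, *SIAM J. Control Optim.* 50 (2012), 2763–2785.

[11] L. Moreau, Stability of multiagent systems with time-dependent communication links, *IEEE Trans. Automat. Control* 50 (2005).

[12] A. Nogueira, B. Pires and R. A. Rosales, Topological dynamics of piecewise $\lambda$-affine maps, arXiv:1605.03470, 2016.

[13] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* 50 (1995).

[14] B. Touri and A. Nedić, Product of random stochastic matrices, arXiv:1110.1751, 2011.
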